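# Consistency of Local Loss Optimization: A Proof by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balle, Quattoni and Carreras (2012) showed that a weighted automaton can be learned by minimizing a loss on a finite block of its Hankel matrix: every minimizer with at least as many states as the target computes the target. We give a short, self-contained proof of this theorem. It consists of one dimension count and one induction, and it treats all admissible numbers of states alike. It uses no matrix factorization, no pseudo-inverse and no previously constructed automaton. A second dimension count proves their guarantee for choosing the block at random, without random matrix theory.

## 1. Introduction

Weighted automata provide a common language for Hidden Markov Models and many other latent variable models over strings. The *spectral method* (Hsu et al., 2009) learns such models from a Singular Value Decomposition (SVD) of a matrix of observable statistics. Balle et al. (2012) recast the method as the minimization of a *local loss*, which involves only finitely many values of the target. Their main theorem (Theorem 2 there, and also here) says that this is consistent. If the number of states $n$ is at least the rank $r$ of the target, then every minimizer agrees with the target on all strings.

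Their argument, given as a sketch, is a chain of comparisons between automata. The realization theorem of Carlyle and Paz (1971) and Fliess (1974) supplies a minimal automaton. A duality lemma relates it to the $r$-state SVD solution. Two more lemmas relate that solution to the $n$-state SVD solution, and the latter to an arbitrary minimizer. The authors single out $n>r$ as the delicate case. This sketch is the only earlier argument for the full statement that we know; we have not examined the treatment in the thesis of Balle (2013).

Our first contribution is a proof that makes none of these comparisons. A vanishing loss asserts that some linear relations among the columns of the Hankel matrix hold on the observed rows. By a dimension count they hold on all rows, and they then say that the automaton computes the target.

The induction that ends the proof is classical. It is the one used to verify the Hankel automaton in the realization theorem; see (Beimel et al., 2000) and Propositions 4.1 and 4.2 of (Kiefer, 2020), which essentially cover the case of an invertible block. It also underlies the conjugacy of automata (Béal et al., 2006). Li et al. (2018, Theorem 2) use it to show that a nonlinear model with zero training error is correct on its prefix-closed set of training prefixes. What we add is the observation that it applies directly to every minimizer of the local loss, however redundant its states are.

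Our second contribution concerns the other theorem of Balle et al. (2012), their Theorem 5, on choosing the block at random. We replace its covariance estimation step by an elementary count, which also removes a condition number from the bound. In addition, we show that their explicit bound needs a restriction on the confidence parameter.

## 2. Weighted Automata and Hankel Columns

### 2.1. Preliminaries and Notation

Let $\Sigma^*$ be the set of strings over a finite alphabet $\Sigma$, with empty string $\lambda$. A *weighted automaton* (WA) with $n$ states, written $A=\langle\alpha_1^\top,\alpha_\infty,\{A_a\}\rangle$, consists of vectors $\alpha_1,\alpha_\infty\in\mathbb R^n$ and a matrix $A_a\in\mathbb R^{n\times n}$ for each $a\in\Sigma$. On $x=x_1\cdots x_t$ it computes $f_A(x)=\alpha_1^\top A_x\alpha_\infty$, where $A_x=A_{x_1}\cdots A_{x_t}$.

The *Hankel matrix* of $f:\Sigma^*\to\mathbb R$ has entries $H_f(u,v)=f(uv)$. We view its columns as functions on $\Sigma^*$ and denote their span by

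$$\mathcal F=\operatorname{span}\{\,u\mapsto f(uv)\ :\ v\in\Sigma^*\}.$$

The *rank* of $f$ is $r=\dim\mathcal F$, assumed finite throughout.

Finite sets $\mathcal U,\mathcal V\subset\Sigma^*$ of sizes $p$ and $s$ determine the $p\times s$ blocks $H(u,v)=f(uv)$ and $H_a(u,v)=f(uav)$. The pair $(\mathcal U,\mathcal V)$ is a *basis* for $f$ when $\operatorname{rank}(H)=r$. For every string $u$, in $\mathcal U$ or not, define the row vector

$$h(u)=\big(f(uv)\big)_{v\in\mathcal V}.$$

For $u\in\mathcal U$, row $u$ of $H$ is $h(u)$ and row $u$ of $H_a$ is $h(ua)$. We also put $h_{r,\lambda}^\top=h(\lambda)$ and $h_{c,\lambda}=(f(u))_{u\in\mathcal U}$. Under the usual convention $\lambda\in\mathcal U\cap\mathcal V$, these are a row and a column of $H$.

The column space of a matrix $M$ is $\operatorname{col}(M)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

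### 2.2. Restriction to a Basis

We need only one fact about bases.

**Lemma 1.** *If $(\mathcal U,\mathcal V)$ is a basis for $f$, then restriction to $\mathcal U$ is a linear bijection from $\mathcal F$ onto $\operatorname{col}(H)$.*

*Proof.* The domain has dimension $r$. The image contains $\operatorname{col}(H)$, which already has dimension $r$. Hence the image is $\operatorname{col}(H)$ and the kernel is zero. $\square$

## 3. Consistency of Loss Minimization

Fix $f$ of rank $r$ and a basis $(\mathcal U,\mathcal V)$. For $1\le n\le s$, the *local loss* of $X\in\mathbb R^{s\times n}$, $\beta_\infty\in\mathbb R^n$ and $B_a\in\mathbb R^{n\times n}$ is

$$\ell_n=\|HX\beta_\infty-h_{c,\lambda}\|^2+\sum_{a\in\Sigma}\|HXB_a-H_aX\|_F^2 .$$

The learning problem of Balle et al. (2012) is

$$\min_{X,\beta_\infty,\{B_a\}}\ \ell_n\quad\text{subject to}\quad X^\top X=I. \tag{SO}$$

**Theorem 2.** *Let $n\ge r$. Then (SO) attains the value zero, and for every optimal solution $(X,\beta_\infty,\{B_a\})$ the automaton $B=\langle h_{r,\lambda}^\top X,\beta_\infty,\{B_a\}\rangle$ computes $f$.*

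*Proof.* Let $X$ consist of $n$ distinct columns of the $s\times s$ identity, chosen so that $HX$ includes $r$ independent columns of $H$. Then $X^\top X=I$ and $\operatorname{col}(HX)=\operatorname{col}(H)$. The vector $h_{c,\lambda}$ and the columns of each $H_a$ are restrictions of members of $\mathcal F$, so they lie in this space by Lemma 1. The equations $HX\beta_\infty=h_{c,\lambda}$ and $HXB_a=H_aX$ are therefore solvable, and the minimum is zero.

Now take any optimal solution. Read row by row, the vanishing of its loss says that

$$h(u)XB_a=h(ua)X,\qquad h(u)X\beta_\infty=f(u) \tag{1}$$

for all $u\in\mathcal U$ and $a\in\Sigma$. As a function of $u\in\Sigma^*$, each coordinate of each side belongs to $\mathcal F$, being a linear combination of $f(u)$, $f(uv)$ and $f(uav)$ with $v\in\mathcal V$. By Lemma 1, members of $\mathcal F$ that agree on $\mathcal U$ are equal. So (1) holds for all $u\in\Sigma^*$. Applying it one symbol at a time gives

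$$f_B(x)=h(\lambda)XB_{x_1}\cdots B_{x_t}\beta_\infty=h(x_1)XB_{x_2}\cdots B_{x_t}\beta_\infty=\cdots=h(x)X\beta_\infty=f(x).\qquad\square$$

The proof never assumes that some WA computes $f$, so the realization theorem is not hidden in it. Its second paragraph does not use the constraint $X^\top X=I$ either.

### 3.1. The Solutions with Zero Loss

The same argument identifies the matrices $X$ that can occur.

**Proposition 3.** *A matrix $X\in\mathbb R^{s\times n}$ can be completed to a triple with zero loss if and only if $\operatorname{rank}(HX)=r$.*

*Proof.* If $\operatorname{rank}(HX)=r$, then $\operatorname{col}(HX)=\operatorname{col}(H)$ and the equations are solvable as above. Conversely, zero loss gives (1) on all strings, and iterating from $u$ gives $f(uv)=h(u)XB_v\beta_\infty$. So column $v$ of $H$ equals $HXB_v\beta_\infty$, and $\operatorname{col}(H)=\operatorname{col}(HX)$. $\square$

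In particular, $X$ may consist of the leading $n\ge r$ right singular vectors of $H$, with $\beta_\infty$ and $B_a$ found by least squares. This recovers the fact that the SVD method solves (SO) and is consistent.

The direct route also avoids two steps of the original sketch that do not hold as written.

First, Claim 3 of the sketch asserts that $HXX^\top=H$ at every optimum. Take $\Sigma=\{a\}$, $f\equiv1$, $\mathcal U=\{\lambda\}$ and $\mathcal V=\{\lambda,a,aa\}$, so that $H=H_a=(1,1,1)$. The choice $X=[e_1,e_2]$, $\beta_\infty=(1,0)^\top$, $B_a=I$ is feasible and has zero loss, but $HXX^\top=(1,1,0)$. Proposition 3 gives the correct condition.

Second, Lemma 7 of that paper asserts that the concatenation of the blocks $H_a$ has rank $r$. For the indicator function of $\{\lambda\}$ we have $r=1$, while every $H_a$ is zero.

## 4. Choosing a Basis at Random

The Random Basis algorithm of Balle et al. (2012) receives $N$ independent strings from a distribution $\mathcal D$. It cuts each string $x$ as $x=uv$, at a position drawn independently and uniformly from $\{0,\dots,|x|\}$. It returns the set $\mathcal U$ of prefixes and the set $\mathcal V$ of suffixes so obtained.

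Their guarantee has two hypotheses. The distribution has *full support*, meaning $\mathcal D(x)>0$ for all $x$. The target is *strongly bounded*, meaning that it is computed by a WA $A$ with $r$ states and $\|A_a\|\le1$ for all $a$. We take $r\ge1$, since otherwise every pair is a basis.

For such an $A$, put $\phi_u=A_u^\top\alpha_1$ and $\psi_v=A_v\alpha_\infty$. For one random cut $(u,v)$, put $C_p=\mathbb E[\phi_u\phi_u^\top]$ and $C_s=\mathbb E[\psi_v\psi_v^\top]$. These matrices are positive definite (see Appendix A.1). With $\sigma$ denoting the least eigenvalue and $\kappa$ the condition number, define

$$\gamma=\inf_A\max\left\{\frac{\|\alpha_1\|^2}{\sigma(C_p)},\frac{\|\alpha_\infty\|^2}{\sigma(C_s)}\right\},\qquad
\eta_0=\inf_A\max\left\{\frac{\kappa(C_p)\|\alpha_1\|^2}{\sigma(C_p)},\frac{\kappa(C_s)\|\alpha_\infty\|^2}{\sigma(C_s)}\right\},$$

where $A$ ranges over all such automata. The parameter in the original proof is $\eta_0$, and clearly $\gamma\le\eta_0$.

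**Theorem 4.** *Let $f$ be strongly bounded of rank $r$, and let $\mathcal D$ have full support. The algorithm fails to return a basis with probability at most $2re^{-N/\gamma}$. In particular, it succeeds with probability at least $1-\delta$ in each of the following cases:*

1. *$0<\delta\le1/2$ and $N\ge\eta\log(1/\delta)$, where $\eta=\gamma\log_2(4r)$;*
2. *$0<\delta\le1/\max\{r,2\}$ and $N\ge3\eta_0\log(1/\delta)$.*

The proof is in Appendix A.1. Case 1 is Theorem 5 of Balle et al. (2012), whose statement asks for some parameter $\eta$ depending on $f$ and $\mathcal D$. That statement implicitly keeps $\delta$ away from $1$. Otherwise it would allow $N=1$, which cannot give a basis when $r\ge3$.

Case 2 recovers their explicit parameter. For $r\ge2$, the range $\delta\le1/r$ is the one covered by the estimate they invoke (Vershynin, 2012, Corollary 5.52). Their restatement of the estimate omits this restriction, but it cannot simply be dropped.

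**Proposition 5.** *For every $r\ge2$ there are $f$ and $\mathcal D$ as in Theorem 4 with $\eta_0\le8r$, for which the algorithm succeeds with probability at most $4^{N/r}/(r-1)$. This remains true if $\lambda$ is added to $\mathcal U$ and $\mathcal V$.*

The proof is in Appendix A.2. On these targets, $N=O(\eta_0)$ examples give a success probability that tends to zero as $r$ grows. Thus, for constant $\delta$, the factor of order $\log r$ in case 1 is necessary.

## 5. Conclusion

We have shown that: (1) the consistency of local loss minimization, for every $n\ge r$, follows from the fact that restriction to a basis is a bijection on the span of the Hankel columns; (2) the matrices $X$ that admit zero loss are those that preserve the rank of the block; and (3) the guarantee for a random basis follows by counting missing dimensions, with no estimate of a sample covariance.

## A. Technical Proofs

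### A.1. Proof of Theorem 4

A bound of the following form is usually derived from the matrix Chernoff inequality; see (Tropp, 2018, Fact 4.1). The direct proof combines two known ideas. An escape probability proportional to the codimension appears in the sampling of determinantal processes (Barthelmé et al., 2023). The passage to a tail bound is multiplicative drift (Doerr et al., 2012; Doerr and Goldberg, 2013).

**Lemma 6.** *Let $q_1,\dots,q_N$ be independent copies of a random vector $q\in\mathbb R^r$ with $\|q\|\le R$ and $\mathbb E[qq^\top]\succeq\sigma I$, where $\sigma>0$. They fail to span $\mathbb R^r$ with probability at most $re^{-N\sigma/R^2}$.*

*Proof.* Let $W_i$ be the span of $q_1,\dots,q_i$ and let $k_i$ be its codimension. Condition on these vectors, and take an orthonormal basis $w_1,\dots,w_{k_i}$ of $W_i^\perp$. The sum $\sum_j(w_j^\top q_{i+1})^2$ is at most $R^2$, and it vanishes when $q_{i+1}\in W_i$. Hence, conditionally,

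$$\sigma k_i\le\mathbb E\sum_j(w_j^\top q_{i+1})^2\le R^2\,\mathbb P[q_{i+1}\notin W_i]=R^2\,\mathbb E[k_i-k_{i+1}].$$

Averaging gives $\mathbb E k_{i+1}\le(1-\sigma/R^2)\,\mathbb Ek_i\le e^{-\sigma/R^2}\,\mathbb Ek_i$. Since $k_0=r$, we get $\mathbb P[k_N\ge1]\le\mathbb Ek_N\le re^{-N\sigma/R^2}$. $\square$

Fix $A$ as in Section 4. Since $H_f(u,v)=\phi_u^\top\psi_v$ has rank $r$, each of the families $\{\phi_u\}$ and $\{\psi_v\}$ spans $\mathbb R^r$. By full support, every string occurs with positive probability as the prefix of a cut, and also as the suffix. So $C_p$ and $C_s$ are positive definite. Strong boundedness gives $\|\phi_u\|\le\|\alpha_1\|$ and $\|\psi_v\|\le\|\alpha_\infty\|$.

Suppose that the sampled $\phi_u$ span $\mathbb R^r$ and that the sampled $\psi_v$ do too. Then $H$ is the product of a matrix of full column rank $r$ and a matrix of full row rank $r$, so it has rank $r$. By Lemma 6 and a union bound, the failure probability is at most

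$$re^{-N\sigma(C_p)/\|\alpha_1\|^2}+re^{-N\sigma(C_s)/\|\alpha_\infty\|^2}.$$

The failure probability does not depend on $A$, so it is at most $2re^{-N/\gamma}$.

This bound is at most $\delta$ once $N\ge\gamma\log(2r/\delta)$. In case 1 we have $\log(2r/\delta)\le\log_2(4r)\log(1/\delta)$. In case 2 we have $2r/\delta\le\delta^{-3}$ and $\gamma\le\eta_0$. $\square$

### A.2. Proof of Proposition 5

The example is an instance of coupon collecting. Let $\Sigma=\mathbb Z/r\mathbb Z$, let $w(x)$ be the sum of the symbols of $x$, and let $f$ be the indicator of $w(x)=0$. Index the states by residues, and set $\alpha_1=\alpha_\infty=e_0$ and $e_j^\top A_a=e_{j+a}^\top$. This WA computes $f$, and it has $\|A_a\|=1$, $\phi_u=e_{w(u)}$ and $\psi_v=e_{-w(v)}$. The Hankel block indexed by single symbols is a permutation matrix, so $f$ has rank exactly $r$.

Let $\mathcal D$ draw a Poisson length $L$ of mean $r$ and then $L$ independent uniform symbols. The prefix of a cut is empty with probability

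$$\varepsilon=\mathbb E\frac1{L+1}=\frac{1-e^{-r}}r\le\frac1r,$$

and otherwise its sum is uniform. The same holds for the suffix. Therefore $C_p=C_s=\theta I+\varepsilon e_0e_0^\top$, where $\theta=(1-\varepsilon)/r$. All eigenvalues lie in $[1/(2r),2/r]$, which gives $\eta_0\le8r$.

Let $Z$ count the nonzero residues that are not the sum of any sampled prefix. A basis requires $Z=0$, whether or not $\lambda$ is added. Each nonzero residue is missed with probability $(1-\theta)^N\ge(1-1/r)^N\ge4^{-N/r}$. Two given ones are both missed with probability $(1-2\theta)^N\le(1-\theta)^{2N}$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality yields

$$\mathbb P[Z=0]\le\frac1{\mathbb EZ}\le\frac{4^{N/r}}{r-1}.\qquad\square$$
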